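# THE CHERNOFF–SAVAGE THEOREM FOR ALMOST ALL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** A two-sample linear rank statistic need not be asymptotically normal when its score function is not absolutely continuous. We fix the two continuous distributions and ask for which sample sizes $(m,n)$ the normal approximation can fail. Let $\Delta_{m,n}$ be its error in the mean metric, and keep $m/(m+n)$ away from 0 and 1. If the score measure is finite and the two distribution functions are separated on its support, then $\sum (m+n)^{-2}\Delta_{m,n}^2$ has a bound which involves no smoothness of the scores or of the distributions. The square is best possible. Under Hoeffding's integrability condition, with differentiability assumed only where the distribution functions cross, the Chernoff–Savage theorem holds for almost every limiting ratio of the sample sizes. We determine exactly how the ratio may approach its limit if this is to hold for all such alternatives. For a fixed scheme which adds observations one at a time, the criterion is the rate $O(N^{-1/2})$ of Pyke and Shorack. The series bound is also proved for $c$ samples.

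**1. Introduction.** Consider independent samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ from continuous distribution functions (df) $F$ and $G$, with empirical df's $F_m$ and $G_n$. Put $N=m+n$ and $\lambda_N=m/N$. As in Pyke and Shorack (1968a), a subscript $N$ stands for the pair $(m,n)$. Fix $0<\lambda_*<\frac12$, put $\Lambda=[\lambda_*,1-\lambda_*]$, and consider only pairs with $\lambda_N\in\Lambda$. The letter $C$ denotes positive constants, not always the same, which depend on $\lambda_*$ alone. Set

$$H_\lambda=\lambda F+(1-\lambda)G,\quad K_\lambda=FH_\lambda^{-1},\quad D(t)=K_{1/2}(t)-t,\quad \tau(t)=\min(t,1-t),\tag{1.1}$$

and write $H$ and $K$ when $\lambda=\lambda_N$. Thus $2D(t)$ is the value of $F-G$ at the $t$-quantile of $(F+G)/2$. A zero of $D$ in $(0,1)$ will be called a *crossing point*.

Let $\nu$ be a signed Lebesgue–Stieltjes measure on $(0,1)$, finite on compact subintervals. Let $J$ be a right continuous function with $J(u)-J(v)=\nu(u,v]$ for $u<v$. If $R_{Ni}$ is the number of $X$'s among the $i$ smallest observations, the statistics to be studied are

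$$T_N=m^{-1}\sum_{i=1}^N J\Big(\frac i{N+1}\Big)(R_{Ni}-R_{N,i-1}),\qquad T_N^*=N^{1/2}\Big(T_N-\int_0^1J\,dK\Big).\tag{1.2}$$

Except in Corollary 5.1 we assume the condition of Hoeffding (1973),

$$\int_0^1\tau^{1/2}\,d|\nu|<\infty .\tag{1.3}$$

For a random variable $S$ with finite variance, let $\Phi_S$ be the normal df with mean zero and the variance of $S$, possibly degenerate. Define

$$\Delta(S)=\int_{-\infty}^\infty |P[S\le x]-\Phi_S(x)|\,dx,\qquad \Delta_N=\Delta(T_N^*).\tag{1.4}$$

Chernoff and Savage (1958) proved asymptotic normality for smooth $J$. Hájek (1968) showed that no smoothness of $F$ and $G$ is needed when $J$ is absolutely continuous, and gave a counterexample with discontinuous $J$. General measures $\nu$ were admitted by Pyke and Shorack (1968a) and by Dupač and Hájek (1969), at the price of conditions on the distributions. The recent theorem of Beare and Kaji (2026) on the P–P process is for the Lebesgue $L^1$-norm, so it too concerns absolutely continuous scores.

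Theorem 5.1 of Pyke and Shorack has, besides a tail condition stronger than (1.3), the two hypotheses

$$K_{\lambda_0}\text{ is differentiable a.e. }|\nu|,\qquad \lambda_N=\lambda_0+O(N^{-1/2}).\tag{1.5}$$

The first concerns the unknown distributions, but it also involves $\lambda_0$, which the experimenter chooses. It is therefore natural to fix $F$, $G$ and $\nu$ and to ask how many pairs $(m,n)$ can be bad, and whether the second hypothesis is more than a convenience. We have not found these questions in the literature.

Our answer to the first question is an inequality. In its simplest form it says that if $\nu$ is finite and $|D|\ge\varepsilon>0$ on its support, then

$$\sum_{(m,n)}N^{-2}\Delta_N^2\le C\,\{|\nu|(0,1)\}^2\log(1/\varepsilon).\tag{1.6}$$

The weights $N^{-2}$ have an infinite sum, and every doubling of $N$ contributes about the same amount to it. So the approximation can be poor for a substantial share of the splits of $N$ during only boundedly many doublings, whatever $F$ and $G$ may be. No individual bound $\Delta_N=o(1)$ holds under these assumptions. Series of errors were studied for sums of independent variables by Heyde (1967), among others, where they reflect moment conditions. Here the series comes from the square function estimate of Dorronsoro (1985) and Jones (1990).

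The answer to the second question comes from regarding $(\lambda_N,N^{-1/2})$ as a point of the upper half plane. The rate in (1.5) then means nontangential approach to the boundary. For convergence to the usual limit at almost every ratio, the exact condition on the sample sizes turns out to be the one that Nagel and Stein (1984) found for Fatou's theorem. For $\Delta_N\to0$ the exact condition is strictly weaker.

Sections 2 and 3 bound $\Delta_N$ by the local departure of $D$ from linearity. The inequality is proved in Section 4 and the limit theorems in Section 5. Section 6 shows, with the median statistic, that these results are sharp. Section 7 treats $c$ samples.

**2. The curve determined by $F$ and $G$.** Applying $H_{1/2}$ to the observations leaves the functions $K_\lambda$, and almost surely the ranks, unchanged. We may therefore assume that for $0\le s\le1$

$$F(s)=s+D(s),\qquad G(s)=s-D(s),\qquad H_\lambda(s)=s+(2\lambda-1)D(s).\tag{2.1}$$

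The function $D$ has Lipschitz constant 1 and vanishes at 0 and 1, so $|D|\le\tau$. Put $D=0$ outside $[0,1]$. For $\lambda\in\Lambda$ the difference quotients of $H_\lambda$ lie in $[2\lambda_*,2]$. We write $s_\lambda(t)=H_\lambda^{-1}(t)$, and $|Q|$ for the Lebesgue measure of $Q$.

DEFINITION 2.1. For real $s$, $h>0$ and $0<t<1$ let

$$\beta(s,h)=h^{-1}\min_\gamma\sup_{|v|\le h}|D(s+v)-D(s)-\gamma v|,\qquad B(t)=1+\int_{|D(t)|}^{\tau(t)}\beta(t,h)^2\,\frac{dh}h .$$

Taking $\gamma=0$ shows that $\beta\le1$. Hence

$$B(t)\le1+\log(\tau(t)/|D(t)|).\tag{2.2}$$

Using one slope on two nested intervals gives

$$h\beta(s,h)\le2h'\beta(s',h')\qquad\text{if } |s-s'|+h\le h'.\tag{2.3}$$

The next lemma is the estimate of Dorronsoro and Jones. In one dimension its proof is short.

LEMMA 2.1. *For every bounded interval $Q$,*

$$\int_Q\int_0^{|Q|}\beta(s,h)^2\,\frac{dh}{h}\,ds\le C|Q|.$$

PROOF. Only the values of $D$ on the concentric interval of length $3|Q|$ matter. Make $D$ constant on each side of that interval, so that $\int (D')^2\le3|Q|$. Put $D_2(s,h)=D(s+h)-2D(s)+D(s-h)$, and let $\|\cdot\|$ be the norm of $L^2(h^{-3}\,dh\,ds)$ on the half plane. Plancherel's theorem gives

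$$\|D_2\|^2=\int_0^\infty(2-2\cos x)^2x^{-3}\,dx\cdot\int(D')^2 .$$

Compare the linear interpolants of $D$ on successive dyadic subdivisions of $[s-h,s+h]$. This yields

$$h\beta(s,h)\le\sum_{j\ge0}\Big\{\sum_{i=1}^{2^j}D_2\big(s-h+(2i-1)2^{-j}h,\;2^{-j}h\big)^2\Big\}^{1/2}.$$

By a change of variables the $j$th term has norm $2^{-j/2}\|D_2\|$. Sum over $j$. □

LEMMA 2.2. *For $\lambda,\lambda'\in\Lambda$ and $0<t<1$,*

$$C^{-1}|D(t)|\,|\lambda-\lambda'|\le|s_\lambda(t)-s_{\lambda'}(t)|\le C|D(t)|\,|\lambda-\lambda'|.$$

PROOF. Since $H_\lambda(s_\lambda)=t=H_{\lambda'}(s_{\lambda'})$, we have

$$H_\lambda(s_\lambda)-H_\lambda(s_{\lambda'})=2(\lambda'-\lambda)D(s_{\lambda'}).$$

Thus $|s_\lambda-s_{\lambda'}|$ lies between $|\lambda-\lambda'|\,|D(s_{\lambda'})|$ and $\lambda_*^{-1}$ times this quantity. Interchanging $\lambda$ and $\lambda'$ shows that $|D(s_\lambda)|$ and $|D(s_{\lambda'})|$ agree within the factor $\lambda_*^{-1}$. Finally $s_{1/2}(t)=t$. □

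Unless $t$ is a crossing point, a change of ratio therefore moves the pooled $t$-quantile along the curve at a speed bounded above and below. An average over $\lambda$ can then take the place of the average over $s$ in Lemma 2.1.

LEMMA 2.3. *For $0<t<1$ and $L\ge1$,*

$$\int_\Lambda\int_0^{L\tau(t)}\beta(s_\lambda(t),h)^2\,\frac{dh}h\,d\lambda\le C\,(B(t)+\log L).$$

PROOF. Put $\ell=|D(t)|$. On the range $h<\ell$, which is empty if $\ell=0$, substitute $s=s_\lambda(t)$. By Lemma 2.2, $d\lambda\le C\ell^{-1}|ds|$ and $s$ stays in an interval of length $C\ell$. By Lemma 2.1 this range contributes at most $C$.

For $h\ge\ell$ we have $|s_\lambda(t)-t|\le Ch$. Hence (2.3) gives $\beta(s_\lambda(t),h)\le 2C_1\beta(t,C_1h)$ for some $C_1\ge1$ depending only on $\lambda_*$. Since $\beta\le1$, this range contributes at most $C(B(t)+\log (C_1L))$. □

**3. Linearization of the 2-sample empirical process.** Let $I_N=(1/(N+1),N/(N+1)]$. For $t\in I_N$ let $i=i(t)$ be the largest integer less than $(N+1)t$, so that $|i-Nt|\le1$. Define

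$$L_N(t)=N^{1/2}[m^{-1}R_{Ni}-K(t)].$$

Apart from the rounding of $Nt$, this is the process of Pyke and Shorack. Summation by parts in (1.2), together with $K(t)\le t/\lambda_*$ and $1-K(t)\le(1-t)/\lambda_*$, gives

$$\Big|T_N^*-\int_{I_N}L_N\,d\nu\Big|\le CN^{1/2}\int_{(0,1)\setminus I_N}\tau\,d|\nu| .\tag{3.1}$$

Put $U_N=N^{1/2}(F_m-F)$, $V_N=N^{1/2}(G_n-G)$ and $W_N=\lambda_NU_N+(1-\lambda_N)V_N$. Given $t\in I_N$ and a trial slope $\gamma\in[-1,1]$, write

$$s=s_{\lambda_N}(t),\qquad h=h_N(t)=(\tau(t)/N)^{1/2},\qquad r(v)=D(s+v)-D(s)-\gamma v,$$

$$a=\frac{1+\gamma}{1+(2\lambda_N-1)\gamma},\qquad b=\frac{1-\gamma}{1+(2\lambda_N-1)\gamma},\qquad \eta_j=(2^jh)^{-1}\sup_{|v|\le2^jh}|r(v)|.$$

Then $a,b\ge0$ and $\lambda_Na+(1-\lambda_N)b=1$. Also $\eta_j\le2$, $N\tau(t)\ge\frac12$ and $Nh\ge\frac12$. The linear approximation to $L_N(t)$ with slope $\gamma$ is

$$L_N^\gamma(t)=(1-\lambda_N)[bU_N(s)-aV_N(s)].\tag{3.2}$$

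LEMMA 3.1. *For all $F$, $G$, $t\in I_N$ and $\gamma\in[-1,1]$, with $\tau=\tau(t)$,*

$$\|L_N(t)-L_N^\gamma(t)\|_2\le C\tau^{1/2}\Big[(N\tau)^{-1/4}+\sum_{j\ge0}4^{-j}\eta_j\Big].$$

PROOF. Let $\xi$ be the $i$th smallest observation. By (2.1),

$$F(\xi)-F(s)=a[H(\xi)-t]+[1-(2\lambda_N-1)a]\,r(\xi-s),$$

while $H(\xi)=i/N-N^{-1/2}W_N(\xi)$. Therefore

$$\begin{aligned}L_N(t)={}&(1-\lambda_N)[bU_N(\xi)-aV_N(\xi)]+aN^{1/2}(i/N-t)\\&+[1-(2\lambda_N-1)a]N^{1/2}r(\xi-s).\end{aligned}\tag{3.3}$$

This is the identity of Pyke and Shorack's Lemma 3.1, with a fixed slope in place of their random difference quotient.

If $|\xi-s|>xh$ with $x\ge2/\lambda_*$, then the number of observations to the left of one of the points $s\pm xh$ differs from its mean by at least $2\lambda_*xNh-1\ge\lambda_*xNh$. That number is a sum of independent indicators, with variance at most $(Nh)^2+2xNh$. By Bernstein's inequality,

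$$P[|\xi-s|>xh]\le Ce^{-x/C},\qquad x\ge0.\tag{3.4}$$

Next let $\alpha_m$ be the uniform empirical process. Since $\alpha_m(u)/(1-u)$ is a martingale, Doob's inequality gives $E\sup_{u\le p}\alpha_m(u)^4\le C(p^2+p/m)$ for $p\le\frac12$. The increments of $\alpha_m$ are stationary, and a longer interval may be cut in two. As $F$ has Lipschitz constant 2, it follows that

$$\Big\|\sup_{|v|\le w}|U_N(s+v)-U_N(s)|\Big\|_4\le Cw^{1/2},\qquad w\ge(2N)^{-1}.\tag{3.5}$$

The same holds for $V_N$.

Split the sample space into the events $|\xi-s|\le h$ and $2^{j-1}h<|\xi-s|\le2^jh$, $j\ge1$. By (3.4), (3.5) and Hölder's inequality, replacing $\xi$ by $s$ in the first term of (3.3) changes it by at most $Ch^{1/2}=C\tau^{1/2}(N\tau)^{-1/4}$ in $L^2$. The second term is at most $CN^{-1/2}$, which obeys the same bound. By (3.4) the third term has norm at most $CN^{1/2}h\sum4^{-j}\eta_j$, and $N^{1/2}h=\tau^{1/2}$. □

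The integral in (1.4) is the least mean distance between two variables having the given df's. Consequently

$$|\Delta(S)-\Delta(S')|\le2\|S-S'\|_2,\qquad |ES|\le\Delta(S).\tag{3.6}$$

We also use the mean central limit theorem in the form given by Goldstein (2010): if $S$ is a sum of independent centered variables $\zeta_k$ and $\operatorname{Var}S>0$, then $\Delta(S)\le\sum E|\zeta_k|^3/\operatorname{Var}S$. In particular $\Delta(S)\le\max_k\|\zeta_k\|_\infty$. Put $\theta(x)=\min(x^{1/2},x^{-1/4})$.

LEMMA 3.2. *Let $\gamma(t)$ be a Borel function with values in $[-1,1]$, and let $S_N=\int_{I_N}L_N^{\gamma(t)}(t)\,d\nu(t)$. Then*

$$\|T_N^*-S_N\|_2+\Delta(S_N)\le C\int_0^1\tau^{1/2}\Big[\theta(N\tau)+1_{I_N}\sum_{j\ge0}4^{-j}\eta_j\Big]d|\nu|.\tag{3.7}$$

*Moreover*

$$\Delta_N\le C\int_0^1\tau^{1/2}\Big[\theta(N\tau)+1_{I_N}\sum_{j\ge0}2^{-j}\beta\big(s_{\lambda_N}(t),2^jh_N(t)\big)\Big]d|\nu|(t).\tag{3.8}$$

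PROOF. The bound for $\|T_N^*-S_N\|_2$ follows from (3.1), Lemma 3.1 and Minkowski's inequality. The variable $S_N$ is a sum of $N$ independent centered terms, each bounded by $CN^{-1/2}|\nu|(I_N)$. On $I_N$ we have $N^{-1/2}\le C\tau^{1/2}\theta(N\tau)$. This proves (3.7).

For (3.8) choose $\gamma=[D(s+h)-D(s-h)]/2h$. This differs from a minimizing slope for $\beta(s,2^jh)$ by at most $2^j\beta(s,2^jh)$. Hence $\eta_j\le2^{j+1}\beta(s,2^jh)$, and (3.6) and (3.7) complete the proof. □

**4. Summability of the errors.** We can now add the bounds (3.8) over all pairs of sample sizes.

THEOREM 4.1. *For all continuous $F$ and $G$ and all $\nu$ satisfying* (1.3),

$$\sum_{(m,n):\,\lambda_N\in\Lambda}N^{-2}\Delta_N^2\le C\Big\{\int_0^1(\tau B)^{1/2}\,d|\nu|\Big\}^2 .\tag{4.1}$$

*By* (2.2), *$B$ may be replaced by $1+\log(\tau/|D|)$. In particular* (1.6) *holds.*

PROOF. Apply Minkowski's inequality to (3.8), for the measure which gives weight $N^{-2}$ to the pair $(m,n)$. There are fewer than $N$ pairs with total $N$, and $\sum_{N\ge1}N^{-1}\theta(N\tau)^2\le C$. So it suffices to show that for each $t$ and $j$

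$$\sum_{(m,n):\,t\in I_N}N^{-2}\beta\big(s_{\lambda_N}(t),2^jh_N(t)\big)^2\le C(B(t)+j).\tag{4.2}$$

If $\lambda\in\Lambda$ and $|\lambda-\lambda_N|\le1/N$, then Lemma 2.2 gives

$$|s_\lambda(t)-s_{\lambda_N}(t)|\le C\tau(t)/N\le Ch_N(t).$$

By (2.3) there is therefore a constant $C_1$, depending only on $\lambda_*$, such that $\beta(s_{\lambda_N}(t),2^jh_N(t))\le C\beta(s_\lambda(t),h)$ throughout the rectangle

$$\mathcal R_N=\{(\lambda,h):\ \lambda\in\Lambda,\ |\lambda-\lambda_N|\le1/N,\ C_12^jh_N(t)\le h\le2C_12^jh_N(t)\}.$$

This rectangle has measure at least $(CN)^{-1}$ for $d\lambda\,dh/h$. The left side of (4.2) is thus at most

$$C\sum_{(m,n):\,t\in I_N}N^{-1}\iint_{\mathcal R_N}\beta(s_\lambda(t),h)^2\,\frac{dh}h\,d\lambda .$$

A given point $(\lambda,h)$ lies in $\mathcal R_N$ only for totals $N$ in a range $[x,4x]$, and for at most three values of $m$ with each total. The corresponding weights $N^{-1}$ have a bounded sum. Also $h_N(t)\le2^{1/2}\tau(t)$ when $t\in I_N$, so all the rectangles lie below $h=C2^j\tau(t)$. Now (4.2) follows from Lemma 2.3. □

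REMARK. Suppose the pair $(m,n)$ is drawn from those with $N\le x$, with probability proportional to $N^{-2}$. By (1.6) the mean of $\Delta_N^2$ is then $O(1/\log x)$. This holds uniformly over all score measures of bounded mass and all pairs $F,G$ with a given separation on the support of the measure.

**5. Convergence for almost every ratio.** We turn to sequences of sample sizes with a limiting ratio.

DEFINITION 5.1. A *design* consists of integers $N_k\to\infty$ and real numbers $\delta_k\to0$. Sample sizes $(m_k,n_k)$ *follow the design at* $\lambda\in(0,1)$ if

$$m_k+n_k=N_k,\qquad m_k/N_k=\lambda+\delta_k+O(N_k^{-1/2}).$$

For $x\ge1$, let $M(x)$ be the least number of intervals of length $x^{-1/2}$ which cover $\{\delta_k:N_k\ge x\}$. Let $M'(x)$ be the corresponding number for $\{\delta_k:x\le N_k\le2x\}$.

The rate in (1.5) is the case $\delta_k=0$. The design $N_k=2^{2^k}$, $\delta_k=N_k^{-1/4}$ violates that rate, yet has $M\le2$. If $N_k=2^k$, then $M'\le2$ whatever the $\delta_k$ may be, while $M$ is unbounded for $\delta_k=1/k$.

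ASSUMPTION 5.1. The function $D$ is differentiable at $|\nu|$-almost every crossing point.

This holds automatically if the singular part of $\nu$ gives no mass to the set of crossing points. In particular it holds for every $\nu$ if there are no crossing points.

Let $a_\lambda$ and $b_\lambda$ be the derivatives of $K_\lambda$ and $GH_\lambda^{-1}$. When they exist a.e. $|\nu|$, put

$$\sigma^2(\lambda)=(1-\lambda)^2\iint\Big\{\frac{b_\lambda(t)b_\lambda(u)}{\lambda}\,k_F(t,u)+\frac{a_\lambda(t)a_\lambda(u)}{1-\lambda}\,k_G(t,u)\Big\}d\nu(t)\,d\nu(u).\tag{5.1}$$

Here $k_F(t,u)=K_\lambda(t\wedge u)-K_\lambda(t)K_\lambda(u)$, and $k_G$ is formed in the same way from $GH_\lambda^{-1}$. This is the variance of the Pyke–Shorack limit. For $\lambda\in\Lambda$ the integrand is bounded by $C(t\wedge u-tu)$.

It is convenient to make $\lambda$ random. On an auxiliary probability space let $\lambda$ be uniform on $(0,1)$, and let $\mu_k$ be random variables with $\mu_k\to\lambda$ a.s. Consider the condition that for some $M_0\ge1$, all $x\ge1$ and all intervals $Q$ of length $x^{-1/2}$,

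$$\Pr[\mu_k\in Q\text{ for some }k\text{ with }N_k\ge x]\le M_0x^{-1/2}.\tag{5.2}$$

Let $(5.2')$ be the same condition with $x\le N_k\le2x$ in place of $N_k\ge x$. For $\mu_k=\lambda+\delta_k$, condition (5.2) holds if $M$ is bounded, and $(5.2')$ holds if $M'$ is bounded.

LEMMA 5.1. *Fix $t$ with $D(t)\ne0$ and write $s_u=s_u(t)$. The following statements hold a.s. on the event that $\lambda$ is interior to $\Lambda$.*

(a) *Under* (5.2), *$D$ is differentiable at $s_\lambda$, and for every $L$*

$$N_k^{1/2}\int_{|v|\le LN_k^{-1/2}}|D'(s_{\mu_k}+v)-D'(s_\lambda)|\,dv\to0 .$$

(b) *Under $(5.2')$, $\beta(s_{\mu_k},LN_k^{-1/2})\to0$ for every $L$.*

PROOF. It is enough to treat integers $L\ge1$.

(a) We first prove the maximal inequality of Nagel and Stein in the form needed here. Let $Q_k$ be the open interval with center $\mu_k$ and radius $LN_k^{-1/2}$. Given an integrable $f$ and $y>0$, let $O$ be the union of the open intervals on which the mean of $|f|$ exceeds $y$. The Hardy–Littlewood inequality gives $|O|\le2\|f\|_1/y$.

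If the mean of $|f|$ over $Q_k$ exceeds $y$, then $Q_k$ lies in a component $Q$ of $O$. In that case $\mu_k\in Q$ and $N_k\ge|Q|^{-2}$. Applying (5.2) to each component (the bound is trivial if $|Q|>1$), we get

$$\Pr\Big[\sup_k|Q_k|^{-1}\int_{Q_k}|f|>y\Big]\le2M_0\|f\|_1/y .$$

Approximating $f$ in $L^1$ by continuous functions now shows that $|Q_k|^{-1}\int_{Q_k}|f-f(\lambda)|\to0$ a.s.

By Lemma 2.2 the map $u\mapsto s_u$ is bi-Lipschitz on $\Lambda$. Hence $f(u)=D'(s_u)1_\Lambda(u)$ is defined a.e. Apply the preceding result to this $f$, for all $L$, and change variables.

(b) For $x=2^l$ divide $\Lambda$ into equal intervals $Q$ with lengths between $x^{-1/2}/C$ and $x^{-1/2}$. By Lemma 2.2 and (2.3) there are constants $L'$ and $C_L$ such that

$$\beta(s_{\mu_k},LN_k^{-1/2})\le C_L\,\beta(s_u,h)$$

whenever $x\le N_k\le2x$, the points $\mu_k$ and $u$ lie in the same $Q$, and $L'x^{-1/2}\le h\le2L'x^{-1/2}$. Square this and average over $u$ and $h$. Then use $(5.2')$ for each $Q$ to obtain

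$$E\max_{k:\,x\le N_k\le2x,\ \mu_k\in\Lambda}\beta(s_{\mu_k},LN_k^{-1/2})^2\le CC_L^2M_0\int_\Lambda\int_{L'x^{-1/2}}^{2L'x^{-1/2}}\beta(s_u,h)^2\,\frac{dh}h\,du .$$

Since $B(t)<\infty$, Lemma 2.3 shows that the right side is summable in $l$. The maxima therefore tend to zero a.s. □

THEOREM 5.1. *Suppose that* (1.3) *and Assumption* 5.1 *hold, and fix a design.*

(a) *If $M$ is bounded, then for almost every $\lambda\in(0,1)$ the function $K_\lambda$ is differentiable a.e. $|\nu|$, and*

$$T_N^*\to_L N(0,\sigma^2(\lambda)),\qquad \operatorname{Var}T_N^*\to\sigma^2(\lambda),\qquad \Delta_N\to0$$

*along every sequence which follows the design at $\lambda$.*

(b) *If $M'$ is bounded, then for almost every $\lambda\in(0,1)$ we have $\Delta_N\to0$ along every sequence which follows the design at $\lambda$.*

PROOF. As $\lambda_*$ is arbitrary, we may take $\lambda$ interior to $\Lambda$. Put $\mu_k=\lambda+\delta_k$. By Fubini's theorem, for almost every $\lambda$ the relevant conclusion of Lemma 5.1 holds at $|\nu|$-almost every $t$ with $D(t)\neq0$. Fix such a $\lambda$. Along a sequence following the design, $s_{\lambda_N}(t)-s_{\mu_k}(t)=O(N_k^{-1/2})$ by Lemma 2.2. At a crossing point, $s_u(t)=t$ for all $u$.

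(a) Take $\gamma(t)=D'(s_\lambda(t))$ in Lemma 3.2. For $|\nu|$-almost every $t$, each $\eta_j$ tends to zero. This follows from Lemma 5.1(a) if $D(t)\ne0$, and from Assumption 5.1 otherwise. By (1.3) and dominated convergence, the right side of (3.7) tends to zero.

The coefficients $a$ and $b$ in (3.2) tend to $a_\lambda(t)$ and $b_\lambda(t)$. A second use of dominated convergence gives $\operatorname{Var}S_N\to\sigma^2(\lambda)$. The assertions follow from (3.6).

(b) By Lemma 5.1(b), (2.3) and Assumption 5.1, each $\beta$ in (3.8) tends to zero for $|\nu|$-almost every $t$. Apply dominated convergence. □

When $\delta_k=0$ and their tail condition holds, the limit law in (a) also follows from the theorem of Pyke and Shorack, combined with Lemma 2.2 and Fubini's theorem. The other designs, and part (b), are not covered by that theorem.

COROLLARY 5.1. *In place of* (1.3) *let $J$ be a difference of two nondecreasing square integrable functions. Then Theorem* 5.1 *holds with $N^{1/2}(T_N-ET_N)$ in place of $T_N^*$.*

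PROOF. Theorem 3.1 of Hájek (1968) concerns independent observations with continuous df's and ranks $Q_i$. It states that for scores $e_1\le\dots\le e_N$ and any constants $c_i$,

$$\operatorname{Var}\sum c_ie_{Q_i}\le21\max_i(c_i-\bar c)^2\sum(e_i-\bar e)^2.$$

For monotone $J$ one has $\sum J(i/(N+1))^2\le(N+1)\int J^2$, and so $N\operatorname{Var}T_N\le C\int J^2$.

Write $\nu=\nu_1+\nu_2$, where $\nu_1$ is the restriction of $\nu$ to $[1/l,1-1/l]$. The score function of $\nu_2$ which vanishes at $\frac12$ is a difference of monotone functions whose $L^2$-norms tend to zero as $l\to\infty$. Hence the contribution of $\nu_2$ to $N^{1/2}(T_N-ET_N)$ tends to zero in $L^2$, uniformly in $(m,n)$. Theorem 5.1 applies to $\nu_1$ for each $l$, and by (3.6) its statistic may be centered at the mean. Finally, the variances (5.1) converge as $l\to\infty$, because $\iint(t\wedge u-tu)\,d|\nu|\,d|\nu|<\infty$. □

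Pyke and Shorack (1968b) treat random sample sizes unconditionally. The next result is conditional on the whole sequence of sample sizes.

COROLLARY 5.2. *Suppose that* (1.3) *and Assumption* 5.1 *hold. Assign successive observations to the first sample independently with probability $\lambda$. Then, for almost every $\lambda$, the conclusions of Theorem* 5.1(a) *hold along almost every resulting sequence of sample sizes.*

PROOF. Let $N_k=k$ and let $\mu_k$ be the proportion assigned to the first sample. Given $\lambda$, the $\mu_k$ form a reversed martingale, so

$$\Pr\Big[\sup_{k\ge x}|\mu_k-\lambda|\ge y\,\Big|\,\lambda\Big]\le(4xy^2)^{-1}.$$

Integration over $\lambda$ gives (5.2) with $M_0=3$. The proof of Theorem 5.1(a) used only (5.2) and the convergence $\mu_k\to\lambda$. □

**6. Necessity of the conditions.** In this section $\nu$ is the unit mass at $\frac12$, so that $T_N^*=L_N(\frac12)$ is the median statistic.

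Let $\psi$ be a function on $[0,1]$ with Lipschitz constant 1 and $\psi(\frac12)=0$. Put $\rho=(2+\psi)/8$, so that $\frac3{16}\le\rho\le\frac5{16}$ and $|\rho'|\le\frac18$. Both coordinates of the arc

$$(F,G)=\big(\tfrac12+(1-u)\rho(u),\ \tfrac12-u\rho(u)\big),\qquad0\le u\le1,\tag{6.1}$$

are strictly decreasing in $u$. Join its ends by segments to $(0,0)$ and $(1,1)$. The resulting curve defines a pair of continuous df's with no crossing point and with $D(\frac12)=\frac18$. We call this *the pair $\psi$*. At the point with parameter $u$,

$$H=\tfrac12+(\lambda_N-u)\rho(u).\tag{6.2}$$

The pooled median therefore has parameter $u=\lambda_N$.

LEMMA 6.1. *Let $N\to\infty$ along a sequence, with $\psi$ allowed to depend on $N$. Suppose that $\lambda_N\to\lambda\in(0,1)$, that $\rho(\lambda_N)\to\rho_0$, and that*

$$N^{1/2}[\psi(\lambda_N+N^{-1/2}v)-\psi(\lambda_N)]\to\chi(v)\qquad\text{for every }v.$$

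*Then $T_N^*\to_L Z$ and $\Delta_N\to\Delta(Z)$, where*

$$Z=(1-\lambda)\big[U-V+\tfrac18\chi(W/\rho_0)\big],\qquad W=\lambda U+(1-\lambda)V.$$

*Here $U$ and $V$ are independent centered normal variables, with variances $\lambda^{-1}[\frac14-(1-\lambda)^2\rho_0^2]$ and $(1-\lambda)^{-1}[\frac14-\lambda^2\rho_0^2]$.*

PROOF. Let $s$ and $\xi$ be as in Lemma 3.1, with $t=\frac12$. By (3.4), with probability tending to one $\xi$ lies on the arc, at a parameter $\hat u=\lambda_N+O_p(N^{-1/2})$. By (3.5), the processes $U_N$ and $V_N$ change by $o_p(1)$ between $s$ and $\xi$. Thus (6.2) gives

$$N^{1/2}(\hat u-\lambda_N)\rho(\hat u)=W_N(s)+o_p(1),$$

and (6.1) gives

$$F(\xi)-F(s)=(\lambda_N-\hat u)\rho(\hat u)+(1-\lambda_N)[\rho(\hat u)-\rho(\lambda_N)].$$

Substitute these in $T_N^*=U_N(\xi)+N^{1/2}[F(\xi)-F(s)]$. The convergence to $\chi$ is locally uniform, by the Lipschitz condition, and $(U_N(s),V_N(s))\to_L(U,V)$. Hence $T_N^*\to_L Z$. By (3.4) and (3.5) the fourth moments of $T_N^*$ are bounded, and so $\Delta_N\to\Delta(Z)$. □

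LEMMA 6.2. *There is an $\varepsilon_0>0$, depending only on $\lambda_*$, with the following property. Let $\lambda\in\Lambda$ and*

$$\chi(v)=gv+\varepsilon\omega^{-1}[\sin(\omega v+\varphi)-\sin\varphi],$$

*where $\frac14\le|g|\le1$, $g(2\lambda-1)\ge0$, $\frac12\le\omega\le1$ and $0<\varepsilon\le\varepsilon_0$. Then $Z$ is not normal, and $\Delta(Z)\ge\varepsilon/C$.*

PROOF. Write

$$Z_1=(Z-EZ)/(1-\lambda)=Y+\varepsilon_1(f-Ef),$$

where $Y=U-V+gW/(8\rho_0)$, $\varepsilon_1=\varepsilon/(8\omega)$ and $f=\sin(\omega W/\rho_0+\varphi)$. One computes

$$\operatorname{Cov}(U-V,W)=(2\lambda-1)\rho_0^2,\qquad\operatorname{Var}W=\tfrac14-\lambda(1-\lambda)\rho_0^2.$$

By the conditions on $g$, the number $\kappa=\operatorname{Cov}(Y,\omega W/\rho_0)$ satisfies $|\kappa|\ge1/C$. Put $y=\operatorname{Var}Y$ and $z=\operatorname{Var}(\omega W/\rho_0)$, both of which are at most $C$. Gaussian integration gives

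$$Ef=e^{-z/2}\sin\varphi,\qquad\operatorname{Cov}(Y,f)=\kappa e^{-z/2}\cos\varphi,\qquad Ee^{iY}f=e^{-(y+z)/2}\sin(\varphi+i\kappa).$$

Expanding in $\varepsilon_1$, we find

$$Ee^{iZ_1}-e^{-\frac12\operatorname{Var}Z_1}=\varepsilon_1e^{-(y+z)/2}\big[i(\cosh\kappa-1)\sin\varphi-(\sinh\kappa-\kappa)\cos\varphi\big]+O(\varepsilon^2),$$

uniformly in the parameters. The bracket has modulus at least $1/C$, and the left side has modulus at most $\Delta(Z_1)$. So $\Delta(Z_1)\ge\varepsilon/C$ for small $\varepsilon$. Finally $\Delta(Z-EZ)\le2\Delta(Z)$, since $|EZ|\le\Delta(Z)$. □

THEOREM 6.1. *Let $T_N$ be the median statistic.*

(a) *If a design has $M$ unbounded, there is a pair $\psi$ such that, for every $\lambda\in(0,1)$, $T_N^*$ has no limit law along any sequence following the design at $\lambda$.*

(b) *If a design has $M'$ unbounded, there is a pair $\psi$ such that, for every $\lambda\in(0,1)$, each sequence following the design at $\lambda$ has a subsequence along which $T_N^*$ has a non-normal limit law. In particular $\Delta_N$ does not tend to zero.*

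(c) *If $\mathcal N\subset(0,1)$ is a Lebesgue null set, there is a pair $\psi$ such that, for every $\lambda\in\mathcal N$, $T_N^*$ has no limit law along $m=[N\lambda]$.*

PROOF. For (a) and (b) we construct sets $E_j$ and finite sets of indices $\mathcal K_j$ in stages. At stage $j$ choose $x_j$ with $M(x_j)$ large in case (a), or $M'(x_j)$ large in case (b). As the $\delta_k$ are bounded, this forces $x_j$ to be large. Put $w_j=x_j^{-1/2}$.

Let $\mathcal A$ be the set of integers $l$ such that $[lw_j,(l+1)w_j)$ contains a $\delta_k$ with $N_k\ge x_j$; in case (b) require also $N_k\le2x_j$. Select one such $k$ for each $l$, and let these indices form $\mathcal K_j$. The number $A$ of elements of $\mathcal A$ is as large as we please.

We need a small set $\mathcal B$ of integers which meets $l'+\mathcal A$ for every integer $l'\in[0,1/w_j]$; compare Lorentz (1954). These translates involve $O(1/w_j)$ integers. Take each of them independently with probability $A^{-1}\log A$. A given translate is missed with probability at most $1/A$, and we add one point for each translate missed. Some outcome then gives a set $\mathcal B$ with $O(w_j^{-1}A^{-1}\log A)$ elements. Put

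$$E_j=\bigcup_{l\in\mathcal B}[(l-j)w_j,(l+j+2)w_j].$$

For every $\lambda\in(0,1)$ there is a $k\in\mathcal K_j$ such that $E_j$ contains the interval with center $\lambda+\delta_k$ and radius $jN_k^{-1/2}$. Since $|E_j|=O(jA^{-1}\log A)$, we can take $A$ so large that

$$|E_j|\le2^{-j}\min\{N_k^{-1/2}:k\in\mathcal K_1\cup\dots\cup\mathcal K_{j-1}\},\qquad j\ge2.$$

Given functions $g_j$ with $|g_j|\le1$, let $\psi'=g_j$ on $E_j\setminus\bigcup_{j'>j}E_{j'}$, and let $\psi'=0$ elsewhere. On the interval just described, $\psi'=g_j$ outside a set of measure at most $2^{-j}N_k^{-1/2}$. Hence, along the indices $k$ so obtained, the limits $\chi$ in Lemma 6.1 may be computed as if $\psi'$ were $g_j$.

In case (a) let $g_j$ run cyclically through the constants $g=-1,0,1$. For every $\lambda$ we obtain subsequences with $\chi(v)=gv$ for each of the three values. The limit variance is a strictly convex function of $g$, so the three limit laws cannot all agree.

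In case (b) let $g_j(u)=g+\varepsilon\cos(u/w_j)$, where $(g,\varepsilon)$ takes each value in $\{-\frac12,\frac12\}\times\{\frac12,\frac13,\dots\}$ infinitely often. Given $\lambda$, choose $\lambda_*$ with $\lambda\in\Lambda$, and use the stages at which $(g,\varepsilon)$ has one fixed value allowed by Lemma 6.2. Pass to a subsequence along which $N_k^{-1/2}/w_j\in[2^{-1/2},1]$ converges and $\lambda_N/w_j$ converges modulo $2\pi$. Lemmas 6.1 and 6.2 give the result.

For (c) we use the classical construction of nondifferentiable Lipschitz functions; see Zahorski (1946). Let $E_1=(0,1)$. By outer regularity choose open sets with $\mathcal N\subset E_{j+1}\subset E_j$ and

$$\int_{E_{j+1}}\operatorname{dist}(u,E_j^c)^{-1}\,du\le4^{-j}.$$

Define $\psi'$ as in case (a). Given $\lambda\in\mathcal N$, let $y_j=\operatorname{dist}(\lambda,E_j^c)$ and $N=\lceil(2j/y_j)^2\rceil$. The interval with center $\lambda$ and radius $jN^{-1/2}$ lies in $E_j$. It meets $E_{j+1}$ in measure at most $\frac32y_j4^{-j}=o(N^{-1/2})$. The argument of case (a) now applies. □

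Parts (a) and (b) are analogues of the theorem of Littlewood (1927) on tangential limits, in the everywhere form due to Aikawa (1990). Related divergence results for moving averages are given by Bellow, Jones and Rosenblatt (1990). Together with Theorem 5.1 they leave no intermediate case. Either a design works for every alternative satisfying Assumption 5.1 at almost every ratio, or a single alternative defeats it at every ratio.

COROLLARY 6.1. *Suppose that $N_k=k$ and $\delta_{k+1}-\delta_k=O(k^{-1/2})$, as is the case when observations are added one at a time. Then each of the two conclusions of Theorem* 5.1 *holds for all $F$, $G$ and $\nu$ satisfying its hypotheses if and only if $\delta_k=O(k^{-1/2})$.*

PROOF. If $\delta_k=O(k^{-1/2})$, then $M$ is bounded. Conversely, either conclusion makes $M'$ bounded, by Theorem 6.1(b). The set $\{\delta_k:x\le k\le2x\}$ is then covered by boundedly many intervals of length $x^{-1/2}$, and its gaps are $O(x^{-1/2})$. So its diameter is $O(x^{-1/2})$. Add these bounds for $x,2x,4x,\dots$ and use $\delta_k\to0$. □

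By the law of the iterated logarithm, the coin tossing of Corollary 5.2 violates this rate almost surely. There is no conflict, since the alternative which defeats a given sequence of tosses depends on that sequence.

We next show that the square in Theorem 4.1 is exact.

THEOREM 6.2. *Let $\Gamma\ge0$ be nondecreasing, with $\Gamma(y)/y^2\to\infty$ as $y\downarrow0$. Then there is a pair $\psi$ for which the median statistic has*

$$\sum_{(m,n):\,\lambda_N\in\Lambda}N^{-2}\,\Gamma(\Delta_N)=\infty .$$

PROOF. Let $c_1>0$ be a small constant, fixed below, which depends only on $\lambda_*$. Choose $0<\varepsilon_j\le\min(\varepsilon_0,\frac12)$ with

$$\sum\varepsilon_j^2\le(\tfrac12-\lambda_*)/64,\qquad\sum\Gamma(c_1\varepsilon_j)=\infty.$$

Put $g_0=\frac12$, and define

$$g_j(u)=g_{j-1}(u)+\varepsilon_j[1-g_{j-1}(u)^2]\cos(u/w_j),\qquad\psi_j(u)=\int_{1/2}^ug_j .$$

Then $|g_j|\le1$. The numbers $w_j$ are chosen successively, each small enough for the requirements that follow.

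By the Riemann–Lebesgue lemma we may require

$$\int_0^1(g_j-\tfrac12)^2\le\int_0^1(g_{j-1}-\tfrac12)^2+2\varepsilon_j^2.$$

By Chebyshev's inequality the open set

$$\Lambda_j=\{u\in(\tfrac12,1-\lambda_*):|g_{j-1}(u)-\tfrac12|<\tfrac14\}$$

then has measure at least $\frac12(\frac12-\lambda_*)$. Let $\mathcal P_j$ be the set of pairs $(m,n)$ with $w_j^{-2}\le N\le2w_j^{-2}$ and $\lambda_N\in\Lambda_j$. For small $w_j$ it is disjoint from the earlier such sets, and $\sum_{\mathcal P_j}N^{-2}\ge1/C$.

For small $w_j$ we also have $\Delta_N\ge2c_1\varepsilon_j$ throughout $\mathcal P_j$, under the pair $\psi_j$. Otherwise let $w_j\to0$ through counter-instances, and extract a subsequence to which Lemma 6.1 applies. Its limit $\chi$ has the form in Lemma 6.2, with $\lambda\ge\frac12$, $\frac14\le g\le\frac34$ and $\frac7{16}\varepsilon_j\le\varepsilon\le\varepsilon_j$. This contradicts that lemma if $c_1$ is small enough.

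For fixed $(m,n)$, $\Delta_N$ is continuous in $\psi$ for the uniform norm. Indeed, on the scale given by the parameter of (6.1), uniform convergence of $\psi$ gives weak convergence of the observations, and ties have probability zero. Moreover $\psi_j-\psi_{j-1}\to0$ uniformly as $w_j\to0$. We can therefore make $\psi_j$ converge uniformly to a function $\psi$ under which $\Delta_N\ge c_1\varepsilon_j$ on $\mathcal P_j$ for every $j$. The series is then at least $C^{-1}\sum\Gamma(c_1\varepsilon_j)$. □

REMARK. Assumption 5.1 cannot be omitted. Let $D=0$ on $[0,\frac12]$ and $D(s)=\frac12\min(s-\frac12,1-s)$ on $[\frac12,1]$. If $\lambda_N\to\lambda$, then (3.3) with $\gamma=0$ shows that the median statistic converges in law to

$$(1-\lambda)\big[U-V+(\lambda+\tfrac12)^{-1}\max(-W,0)\big].$$

Here $U$, $V$, $W$ are as in Lemma 6.1 with $\rho_0=0$, so that $U-V$ and $W$ are independent. By Cramér's decomposition theorem this limit is not normal for any $\lambda$. In this example $B(\frac12)=\infty$ and the series (4.1) diverges.

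**7. The $c$-sample problem.** Take $c$ independent samples of sizes $n_1,\dots,n_c$ from continuous df's $F_1,\dots,F_c$, and let $N=\sum n_j$. Suppose that $\boldsymbol\lambda_N=(n_1/N,\dots,n_c/N)$ lies in

$$\Lambda_c=\Big\{\boldsymbol\lambda:\ \lambda_j\ge\lambda_*,\ \sum\lambda_j=1\Big\},\qquad 0<\lambda_*<1/c.$$

Constants may now depend on $c$. Put $H_{\boldsymbol\lambda}=\sum\lambda_jF_j$, and define $T_{Nj}^*$ by (1.2) with the $j$th sample in the role of the $X$'s. Let $\Delta_N$ be the supremum of $\Delta(\sum u_jT_{Nj}^*)$ over unit vectors $u$.

As in Section 2 we may assume that $\sum F_j(s)=cs$ on $[0,1]$. Put $D_j(s)=F_j(s)-s$ there, and $\ell(t)=\max_j|D_j(t)|$. Let $\beta$ be the largest of the quantities of Definition 2.1 formed from the $D_j$. Define $B(t)$ as before, with lower limit $\min(\ell(t),\tau(t))$.

THEOREM 7.1. *Suppose that* (1.3) *holds.*

(a) *We have*

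$$\sum_{\boldsymbol\lambda_N\in\Lambda_c}N^{-c}\Delta_N^2\le C\Big\{\int_0^1(\tau B)^{1/2}\,d|\nu|\Big\}^2.$$

(b) *Suppose that all the $F_j$ are differentiable at $|\nu|$-almost every zero of $\ell$. Then, for almost every $\boldsymbol\lambda\in\Lambda_c$, the vector $(T_{N1}^*,\dots,T_{Nc}^*)$ has a centered normal limit law whenever $\boldsymbol\lambda_N=\boldsymbol\lambda+O(N^{-1/2})$.*

PROOF. Take trial slopes $\gamma_j\ge0$ for the $F_j$ with $\sum\gamma_j=c$. Both the chord slopes and the derivatives have these properties. Let $r_j$ be the corresponding remainders, and put $a_j=\gamma_j/\sum_l\lambda_{Nl}\gamma_l$. Then

$$F_j(\xi)-F_j(s)=a_j[H(\xi)-t]+r_j(\xi-s)-a_j\sum_l\lambda_{Nl}\,r_l(\xi-s).$$

Lemmas 3.1 and 3.2 follow as before. The linear term is now $U_{Nj}(s)-a_j\sum_l\lambda_{Nl}U_{Nl}(s)$, where $U_{Nj}$ is $N^{1/2}$ times the centered empirical df of the $j$th sample.

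It remains to replace Lemma 2.2. Let $s=H_{\boldsymbol\lambda}^{-1}(t)$. Then $|s-t|=|\sum\lambda_jD_j(s)|\le\ell(s)$. Also $|H_{\boldsymbol\lambda}(s)-H_{\boldsymbol\lambda}(t)|\le\ell(t)$, so that $|s-t|\le C\ell(t)$. Since $\ell$ is Lipschitz, $\ell(s)$ and $\ell(t)$ agree within a constant factor. As in Lemma 2.2, the map $\boldsymbol\lambda\mapsto s$ then has Lipschitz constant $C\ell(t)$, and $\ell(t)\le C\tau(t)$.

Suppose $\ell(t)>0$, and let $Q$ be an interval which contains a value $s_0$ of this map. If $H_{\boldsymbol\lambda}^{-1}(t)\in Q$, then

$$\Big|\sum\lambda_jF_j(s_0)-t\Big|\le c|Q|.$$

Two of the numbers $F_j(s_0)$ differ by at least $\ell(s_0)$. Hence such $\boldsymbol\lambda$ lie in a slab of measure at most $C|Q|/\ell(t)$. Lebesgue measure on $\Lambda_c$ is thus carried to a measure with density at most $C/\ell(t)$, on an interval of length $C\ell(t)$ about $t$.

This is all that the proof of Lemma 2.3 requires. Part (a) follows as in Theorem 4.1, with neighborhoods of radius $1/N$ in $\Lambda_c$, whose measure is of order $N^{1-c}$.

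For (b), the density bound and Fubini's theorem show that, for almost every $\boldsymbol\lambda$, all the $F_j$ are differentiable at $H_{\boldsymbol\lambda}^{-1}(t)$ for $|\nu|$-almost every $t$. Use these derivatives as the slopes. Since $H_{\boldsymbol\lambda_N}^{-1}(t)-H_{\boldsymbol\lambda}^{-1}(t)=O(N^{-1/2})$, the normalized remainders tend to zero. The argument of Theorem 5.1(a) then applies to every linear combination of the $T_{Nj}^*$. □
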